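# Unknown Common Noise in Real-Time Linear Fusion: A Sharp Gain of $N$ for $N$ Estimates with Stationary Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two estimates and unrestricted weights, the assumption of an unknown common noise is known not to improve the best single bound of Covariance Intersection. This paper considers linear fusion of $N$ sequences of estimates with a finite delay. The errors are jointly stationary, their individual spectra are known, bounded and bounded away from zero, and the criterion is the worst-case mean square error. Off-line, the assumption again brings nothing. With a finite delay, it brings a strict improvement exactly when the delay constraint raises the bound for unknown correlation. For a scalar state, this happens whenever no single spectrum is the lowest one almost everywhere. The gain never exceeds $N$, and autoregressive examples approach $N$, even if the common noise may be non-stationary. Up to closure, all attainable triples of the off-line bound and the two real-time bounds are determined. For scalar autoregressive errors and zero delay, a model order $\Theta(\log N)$ is necessary and sufficient for the largest gain to be proportional to $N$.

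## I. Introduction

Intersection and projection of sets do not commute. Two thin ellipses that cross at the origin can cast the same long shadow on a line, while the shadow of their intersection is short.

In estimation, ellipsoids represent mean square error matrices, and a projection represents discarding a part of the data. Time forces such a projection on every real-time system. The error model covers the whole trajectory, but the future estimates cannot enter the fusion.

Fusion with no knowledge of correlation is well understood for two estimates. Covariance Intersection (CI) [2] gives the optimal single bound [3], [4], also for partial estimates [5]. For more estimates, better bounds can exist [4], [6]. Partial knowledge helps in several known cases. Inverse Covariance Intersection exploits unknown common information [7], and the rule in [8] exploits a common noise whose covariance is known.

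This paper starts from the work of Ajgl and Straka [1]. There, each error is the sum of a noise shared by all estimates and an individual noise, and the covariance of the shared part is unknown. The joint bounds of [1] are smaller than those of CI, and they can improve the fused bound for suboptimal weights. The main finding is nevertheless negative: for two estimates, the optimal fused bound is the CI bound.

Minimax filtering of stationary signals has a separate history. Causal filters are designed from least favourable spectra in [9], and an uncertain cross-spectrum of signal and noise is treated in [10]. The saddle-point approach used below comes from that literature. The comparison of the two families of correlation under a delay constraint appears to be new.

The aim here is to find how much the assumption of [1] is worth when the weights must be causal. For stationary errors and worst-case mean square error, three answers are obtained.

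- The assumption improves the optimal bound if and only if the delay constraint raises the bound for unknown correlation (Theorem 1).
- The improvement can approach the factor $N$ and cannot exceed it. In fact, four elementary inequalities describe all attainable values up to closure (Theorem 2).
- For scalar autoregressive errors and zero delay, the largest gain over all $N$ grows exponentially with the model order (Theorem 3).

The comparison is always made with the best linear rule for unknown correlation, which is at least as good as any variant of CI with the same delay.

Section II sets up the problem and Section III contains the results with their proofs. Two closed-form examples are given in Section IV, and Section V concludes.

## II. Problem Formulation

The admissible weights are introduced in Section II-A and the families of correlation in Section II-B. Section II-C defines the bounds to be compared.

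### A. Sequences of Estimates

Let $\mathcal X(t)\in\mathbb R^n$, $t\in\mathbb Z$, be an unknown deterministic sequence. Estimates $\hat{\mathcal X}_i(t)=\mathcal X(t)+e_i(t)$ are available for $i=1,\dots,N$, $N\ge2$. The errors have zero mean and are jointly weakly stationary. The spectral density $\mathbf P_i(\theta)$ of each $e_i$ is known, and its eigenvalues lie between two positive constants. The joint density $\mathbf P$ is not known.

The unit delay is $z=\mathrm e^{\mathrm j\theta}$, and $\langle f\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}f\,\mathrm d\theta$. Spectra and filters satisfy $F(-\theta)=\overline{F(\theta)}$, and relations between them hold almost everywhere. The norm $\|\cdot\|$ is the Frobenius norm.

A weight with delay $d\ge0$ is a row $\mathbf W=[\mathbf W_1,\dots,\mathbf W_N]$ of filters with real square-summable coefficients,

$$\mathbf W_i(z)=\sum_{k\ge-d}\mathbf W_{i,k}z^k,\qquad \sum_i\mathbf W_i=\mathbf I. \tag{1}$$

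The case $d=0$ is causal fusion and $d=\infty$ is off-line fusion. The fused estimate $\hat{\mathcal X}_1+\sum_{i\ge2}\mathbf W_i(\hat{\mathcal X}_i-\hat{\mathcal X}_1)$ has the error $e_F=\sum_i\mathbf W_ie_i$. Its mean square error is

$$J(\mathbf W,\mathbf P)=\langle\operatorname{tr}\mathbf W\mathbf P\mathbf W^*\rangle. \tag{2}$$

### B. Existing Families of Correlation

With no knowledge, $\mathbf P$ ranges over the family $\mathcal U$ of all positive semi-definite densities with the diagonal blocks $\mathbf P_i$.

The assumption of [1] reads $e_i=\xi+v_i$ with mutually uncorrelated processes $\xi,v_1,\dots,v_N$. For stationary noises, it gives the subfamily $\mathcal C\subset\mathcal U$ of the densities $\mathbf P^{\mathbf X}$ whose off-diagonal blocks all equal one Hermitian $\mathbf X(\theta)$ with

$$\mathbf 0\le\mathbf X\le\mathbf P_i,\qquad i=1,\dots,N. \tag{3}$$

With $\mathbf V_i=(\mathbf P_i-\mathbf X)^{1/2}$, it holds that

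$$J(\mathbf W,\mathbf P^{\mathbf X})=\langle\operatorname{tr}\mathbf X\rangle+\sum_i\langle\|\mathbf W_i\mathbf V_i\|^2\rangle. \tag{4}$$

### C. Compared Bounds

The optimal bounds over the weights (1) are

$$U_d=\inf_{\mathbf W}\sup_{\mathbf P\in\mathcal U}J(\mathbf W,\mathbf P),\qquad C_d=\inf_{\mathbf W}\sup_{\mathbf P\in\mathcal C}J(\mathbf W,\mathbf P), \tag{5}$$

and the ratio $U_d/C_d$ is called the gain. For $n=1$, these numbers are the best single bounds in the sense of [1]. For $n>1$, the criterion is the worst-case trace.

Both problems have saddle points. Each family is convex and weak-* compact in $L^\infty$. The function $J$ is affine and weak-* continuous in $\mathbf P$, and convex and continuous in $\mathbf W\in L^2$. By the minimax theorem [11], the infimum and supremum can be exchanged and a least favourable $\mathbf P$ exists. Both families contain $\mathbf P^{\mathbf 0}$, so the worst case is coercive in $\mathbf W$ and an optimal weight exists too. Any optimal weight and any least favourable density form a saddle point.

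For $n=1$, write $p_i$ for $\mathbf P_i$ and $p_{\min}=\min_ip_i$. The Cauchy–Schwarz inequality and (4) give

$$\sup_{\mathcal U}J\le\Big\langle\Big(\sum_i|W_i|\sqrt{p_i}\Big)^2\Big\rangle, \tag{6}$$

$$\sup_{\mathcal C}J=\Big\langle\sum_i|W_i|^2p_i+p_{\min}\Big(1-\sum_i|W_i|^2\Big)_+\Big\rangle, \tag{7}$$

where $(x)_+=\max\{x,0\}$.

Causal scalar filters form the Hardy space $\mathcal H^2$ of the unit disc. The following standard facts [12] will be used. A function $f\in\mathcal H^2$ that is not identically zero has radial limits almost everywhere, these limits are non-zero almost everywhere, and $\log|f(0)|\le\langle\log|f|\rangle$.

## III. Analysis

Section III-A gives the elementary limits, and Section III-B decides when an improvement occurs. A class of errors with an explicit $U_d$ is introduced in Section III-C. It is used in Section III-D to show that the limits are sharp, and in Section III-E to study the model order.

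### A. Limits of the Improvement

For every $d$, it holds that

$$U_\infty=C_\infty\le C_d\le U_d\le N\,C_d. \tag{8}$$

The first two inequalities follow from inclusions. The last one follows from

$$\mathrm E\Big\|\sum_i\mathbf W_ie_i\Big\|^2\le N\sum_i\mathrm E\|\mathbf W_ie_i\|^2=NJ(\mathbf W,\mathbf P^{\mathbf 0}).$$

The equality is the off-line counterpart of the negative result of [1]. To verify it, take a saddle point $(\mathbf W,\mathbf P)$ for $U_\infty$. An arbitrary filter can be added to one $\mathbf W_i$ and subtracted from another, so optimality forces all blocks of $\mathbf W\mathbf P$ to equal one matrix $\mathbf X$. Then $\mathbf W\mathbf P\mathbf W^*=\mathbf X\ge\mathbf 0$, and the density of $e_i-e_F$ is $\mathbf P_i-\mathbf X\ge\mathbf 0$. Thus $\mathbf X$ satisfies (3), and (4) gives $C_\infty\ge\langle\operatorname{tr}\mathbf X\rangle=U_\infty$. The opposite inequality follows from $\mathcal C\subset\mathcal U$, q.e.d.

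For $n=1$, selecting the best estimate at each frequency and taking $X=p_{\min}$ show that

$$U_\infty=\langle p_{\min}\rangle. \tag{9}$$

### B. Strict Improvement

**Theorem 1.** *Let $d$ be finite. Then $C_d<U_d$ if and only if $U_\infty<U_d$. For $n=1$, this is the case if and only if there is no index $i$ with $p_i=p_{\min}$ almost everywhere.*

If $U_d=U_\infty$, then (8) gives $C_d=U_d$. For the converse, suppose that $C_d=U_d$. Let $\mathbf W$ be optimal for $U_d$ and let $\mathbf P^{\mathbf X}$ be least favourable for $C_d$. The weight is then optimal for $C_d$ as well. Hence $\mathbf W$ minimises $J(\cdot,\mathbf P^{\mathbf X})$, and $J(\mathbf W,\mathbf P^{\mathbf X})=U_d$. The latter means that $\mathbf P^{\mathbf X}$ maximises $J(\mathbf W,\cdot)$ over the whole of $\mathcal U$.

The maximality is used first. Let $\mathbf F_i$ be a row of $N+1$ blocks numbered $0,\dots,N$, with $\mathbf X^{1/2}$ at position $0$, $\mathbf V_i$ at position $i$ and zeros elsewhere. The blocks of $\mathbf P^{\mathbf X}$ are $\mathbf F_i\mathbf F_l^*$, and $J=\langle\|\mathbf Y\|^2\rangle$ for $\mathbf Y=\sum_i\mathbf W_i\mathbf F_i$.

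Fix $l$ and replace $\mathbf F_l$ by $\mathbf F_l\exp(\tau\mathbf S)$, where $\tau$ is real and $\mathbf S(\theta)$ is bounded and skew-Hermitian. The diagonal blocks are unchanged, so the density stays in $\mathcal U$. The derivative at $\tau=0$ must vanish, which gives

$$\operatorname{Re}\langle\operatorname{tr}\mathbf M\mathbf S\rangle=0,\qquad \mathbf M=\mathbf Y^*\mathbf W_l\mathbf F_l .$$

The choice $\mathbf S=(\mathbf M^*-\mathbf M)/(1+\|\mathbf M\|)$ shows that $\mathbf M$ is Hermitian. For $i\ne l$, $i\ge1$, the $i$-th block column of $\mathbf M$ is zero. Its $i$-th block row $\mathbf V_i\mathbf W_i^*\mathbf W_l\mathbf F_l$ is therefore zero too. Since $\mathbf F_l\mathbf F_l^*=\mathbf P_l$ is invertible,

$$\mathbf V_i\mathbf W_i^*\mathbf W_l=\mathbf 0,\qquad i\ne l. \tag{10}$$

The minimality is used next. For $i\ne l$, add $\tau\mathbf W_i$ to $\mathbf W_i$ and subtract the same term from $\mathbf W_l$. This preserves (1). Differentiation of (4) gives

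$$\langle\|\mathbf W_i\mathbf V_i\|^2\rangle=\operatorname{Re}\langle\operatorname{tr}\mathbf V_l\mathbf W_l^*\mathbf W_i\mathbf V_l\rangle,$$

and the right-hand side vanishes by (10). Thus $\mathbf W_i\mathbf V_i=\mathbf 0$ for all $i$. By (4), $U_d=\langle\operatorname{tr}\mathbf X\rangle\le C_\infty=U_\infty$, which proves the first claim.

Now let $n=1$ and $C_d=U_d$. Some $W_i$ is not identically zero. Since $z^dW_i\in\mathcal H^2$, it is non-zero almost everywhere. So $W_iV_i=0$ implies $p_i=X\le p_{\min}$. Conversely, if $p_i=p_{\min}$, then $W_i=1$ attains (9) and $U_d=U_\infty$, q.e.d.

For scalar estimates, the assumption is therefore useless in real time only when it is optimal to keep one estimate and ignore the others.

### C. Autoregressive Errors

A scalar error is autoregressive of order at most $m$ if $p_i=|a_i|^{-2}$, where $a_i$ is a real polynomial of degree at most $m$ with no zero in the closed unit disc.

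**Lemma 1.** *Let $d$ be finite and let such $a_i$ be polynomials in $z^{d+1}$. Suppose that*

$$a_i(0)=1,\qquad\sum_i\lambda_ia_i=1 \tag{11}$$

*for some positive $\lambda_i$ that sum to one. Then $p_{\min}\le1$, $U_d=1$ and*

$$C_d\le\sum_i\lambda_i^2+\Big\langle p_{\min}\Big(1-\sum_i\lambda_i^2|a_i|^2\Big)_+\Big\rangle. \tag{12}$$

*Under unknown correlation, no rule with delay $d$, linear or not, guarantees a mean square error below one for all state sequences.*

Condition (11) gives $\max_i|a_i|\ge1$, that is, $p_{\min}\le1$. The causal weights $W_i=\lambda_ia_i$ satisfy $|W_i|\sqrt{p_i}=\lambda_i$. Hence (6) gives $U_d\le1$, and (7) gives (12).

For the lower bound, drive all errors by one Gaussian white noise $w$ of unit variance, $e_i=a_i^{-1}w$. The series of $1/a_i$ starts with $1$ and contains only powers of $z^{d+1}$. Among the samples $e_i(t)$ with $t\le d$, only those with $t=0$ contain $w(0)$, each with the coefficient one. For any weight (1), $e_F(0)$ is thus $w(0)$ plus an uncorrelated term, and $U_d\ge1$.

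For an arbitrary rule, let $\mathcal X(t)=0$ for $t\ne0$. The data up to time $d$ are then a function of $\mathcal X(0)+w(0)$ and of the independent variables $w(t)$, $t\ne0$. The minimax risk of estimating a Gaussian mean from one observation of unit variance is one, q.e.d.

### D. Attainable Bounds

The main result is that (8) is the only restriction on the three bounds.

**Theorem 2.** *Fix $N\ge2$, $n\ge1$ and a finite $d\ge0$. The closure of the set of all triples $(U_\infty,C_d,U_d)$ is the cone*

$$\{(\alpha,\beta,\gamma)\mid 0\le\alpha\le\beta\le\gamma\le N\beta\}. \tag{13}$$

*Densities $p_i\mathbf I$ with autoregressive $p_i$ suffice. In particular, the supremum of the gain is $N$.*

The construction needs polynomials that have no zeros in the disc and still have nearly prescribed moduli on most of the circle. They come from the next lemma. Its proof uses the classical fact that a covering map has its radial limits on the boundary of the covered domain, see e.g. [13].

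**Lemma 2.** *Let $Z\subset\mathbb C\setminus\{0\}$ be finite and closed under conjugation. There is a sequence of real polynomials $h$ with $h(0)=0$ that take no value from $Z$ on the closed unit disc and satisfy*

$$1+h^2\to0\ \text{ in measure on the circle},\qquad\langle\log^+|h|\rangle\to\infty .$$

Let $0<\eta<1<R$, and let $\Omega$ be the component containing $0$ of the set $\{y\mid\eta<|1+y^2|<R\}\setminus Z$. It is bounded and symmetric about the real axis. Let $\psi$ be the holomorphic universal covering map from the unit disc onto $\Omega$ with $\psi(0)=0$ and $\psi'(0)>0$. This map is unique, so its Taylor coefficients are real.

No radial limit of $\psi$ lies in $\Omega$. Otherwise, the end of the radius would stay in one sheet over a small disc and would converge to an interior point. Limits in $Z$ occur only on a null set. Hence $|1+\psi^2|$ equals $\eta$ or $R$ almost everywhere on the circle.

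Let $\kappa$ be the fraction of the circle with the value $R$. The function $\log|1+\psi^2|$ is bounded and harmonic, and it vanishes at the origin. Therefore

$$\kappa\log R+(1-\kappa)\log\eta=0,$$

and a large $R$ gives $\kappa<\eta$.

For $r<1$ close to one, $|1+\psi(rz)^2|<2\eta$ holds outside a fraction $\eta$ of the circle. The function $\psi(rz)$ is holomorphic near the closed disc and maps it to a compact subset of $\Omega$. A sufficiently long Taylor polynomial $h$ of this function thus avoids $Z$ and satisfies $|1+h^2|<3\eta$ outside the same set. Now let $\eta\to0$.

Finally, $\langle\log|1+h^2|\rangle\ge\log|1+h(0)^2|=0$. The mean of the negative part of $\log|1+h^2|$ tends to infinity, so the mean of the positive part does too. The positive part is at most $\log2+2\log^+|h|$, q.e.d.

The proof of Theorem 2 has five steps. By (8), all triples lie in (13). By scaling and closure, it suffices to approach the points with $\gamma=1$, $1/N\le\beta<1$ and $0<\alpha\le\beta$. The first four steps assume $n=1$.

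*1) Target values.* Choose positive $\lambda_i$ with $\sum_i\lambda_i=1$ and $\sum_i\lambda_i^2=\beta$. There are complex numbers $b_i$ with

$$\sum_i\lambda_ib_i=1,\qquad\max_i|b_i|^2=\frac1\alpha,\qquad\sum_i\lambda_i^2|b_i|^2\ge1. \tag{14}$$

To find them, note that $|\sum_i\lambda_i\chi_i|^2$ has the mean $\beta$ over the torus $|\chi_i|=1$. The torus is connected, so this value is attained. After a common rotation, $\sum_i\lambda_i\chi_i=\sqrt\beta$.

Put $b_i=1+s(\chi_i/\sqrt\beta-1)$ for a real $s$. The first condition in (14) holds for all $s$. The sum in the third condition is convex in $s$ and equals $\beta<1$ at $s=0$ and $1$ at $s=1$, so it is at least one for $s\ge1$. As $s$ grows from one, $\max_i|b_i|^2$ moves continuously from $1/\beta$ to infinity. It therefore meets $1/\alpha$.

*2) Spectra.* Define the real polynomials

$$A_i(y)=1+y\operatorname{Im}b_i+y^2(1-\operatorname{Re}b_i)+y^i(1+y^2),\qquad i<N,$$

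and define $A_N$ by $\sum_i\lambda_iA_i=1$. For all $i$, it holds that $A_i(0)=1$ and $|A_i(\pm\mathrm j)|=|b_i|$. The span of the $A_i$ contains $1,A_1,\dots,A_{N-1}$, which have distinct degrees. So the $A_i$ are linearly independent.

Apply Lemma 2 to the set $Z$ of their zeros, and put

$$q(z)=h(z^{d+1}),\qquad a_i=A_i(q),\qquad p_i=|a_i|^{-2}.$$

The substitution $z\mapsto z^{d+1}$ preserves the measure on the circle, so $q$ inherits both limits in Lemma 2. Lemma 1 applies and gives $U_d=1$. All limits below are taken along the sequence of $h$, with $\lambda_i$ and $A_i$ fixed.

*3) Off-line bound and upper estimate of $C_d$.* Since $1+q^2\to0$ in measure, $|a_i|\to|b_i|$ in measure. The integrands in (9) and (12) lie between zero and one. Bounded convergence and (14) give

$$U_\infty\to\alpha,\qquad\limsup C_d\le\beta .$$

*4) Lower estimate of $C_d$.* Let $\mathbf W$ be optimal for $C_d$ and put $g_i=W_i/a_i$. These filters contain no power below $z^{-d}$. The admissible choice $X=0$ gives

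$$\sum_ig_ia_i=1,\qquad\sum_i\langle|g_i|^2\rangle\le C_d\le1. \tag{15}$$

Delete from each $g_i$ all powers that are not multiples of $d+1$. Both relations in (15) remain valid, because the $a_i$ are polynomials in $z^{d+1}$. Now $g_i\in\mathcal H^2$. Expand in the variable $y$,

$$\sum_i\big(g_i(z)-\lambda_i\big)A_i(y)=\sum_{k=0}^{N+1}r_k(z)\,y^k. \tag{16}$$

The $r_k$ belong to $\mathcal H^2$. By (15), the function $\sigma=\sum_k|r_k|$ satisfies $\langle\sigma\rangle\le K$, where $K$ does not depend on $h$. Expression (16) vanishes for $y=q(z)$. Hence

$$s_k:=\sum_{l\ge k}r_l\,q^{l-k}=-\sum_{l<k}r_l\,q^{l-k},$$

where the second form applies for $q\ne0$.

The first form shows that $s_k\in\mathcal H^2$, that $s_k(0)=r_k(0)$, and that $|s_k|\le\sigma$ where $|q|\le1$. The second form shows that $|s_k|\le\sigma/|q|$ where $|q|>1$. Jensen's inequality then gives

$$|r_k(0)|\le\exp\langle\log|s_k|\rangle\le K\exp\big(-\langle\log^+|q|\rangle\big)\to0 .$$

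Put $z=0$ in (16). Linear independence of the $A_i$ yields $g_i(0)\to\lambda_i$. By (15), $C_d\ge\sum_ig_i(0)^2\to\beta$.

*5) Higher dimensions.* Replacing $p_i$ by $p_i\mathbf I$ multiplies all three bounds by $n$. The upper estimate follows by fusing the components separately. For the lower estimate, take uncorrelated components, each with the least favourable scalar density. The diagonal entries of any matrix weight then form scalar weights, and the other entries only add to the error. This completes the proof of Theorem 2, q.e.d.

The point $(1/N,1/N,1)$ is of particular interest. Near it, the delay constraint multiplies the bound for unknown correlation by almost $N$, and the common noise assumption removes almost the whole loss. Points with $\alpha<\beta=\gamma$ show that the strict inequality in Theorem 1 has no uniform margin.

The factor $N$ does not rely on stationarity of the common noise.

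**Corollary 1.** *For every $N\ge2$, finite $d$ and $\varepsilon>0$, there are scalar autoregressive densities $p_i$ with the following two properties.*

- *Under unknown correlation, no rule with delay $d$, linear or not, guarantees a mean square error below $1$ for all state sequences.*
- *One causal weight of finite length guarantees $1/N+\varepsilon$ whenever each $e_i$ has the density $p_i$ and $e_i=\xi+v_i$ with mutually uncorrelated, possibly non-stationary, processes $\xi,v_1,\dots,v_N$.*

Use the construction with $\lambda_i=1/N$ and a small $\alpha$, so that $U_\infty\le\varepsilon/N$. The first property is in Lemma 1.

For the second, every filter $G$ satisfies

$$\mathrm E(G\xi)(t)^2+\mathrm E(Gv_i)(t)^2=\langle|G|^2p_i\rangle .$$

This is immediate for filters of finite length and extends to all square-summable filters by mean-square limits. Let $G_i$ be the indicator of the frequencies at which $i$ is the first index attaining $p_{\min}$. Then $\xi=\sum_iG_i\xi$, and so $\mathrm E\,\xi(t)^2\le N\sum_i\langle|G_i|^2p_i\rangle=NU_\infty$. The weights $W_i=a_i/N$ give

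$$\mathrm E\,e_F(t)^2=\mathrm E\,\xi(t)^2+\sum_i\mathrm E(W_iv_i)(t)^2\le NU_\infty+\frac1N\le\frac1N+\varepsilon,$$

q.e.d.

For $N=2$, the bounds of [1] already certify this gain. With the parameters $\mu=1$ and $\omega=\frac12$, their equations (8)–(9) add $(p_1^{-1}+p_2^{-1})^{-1}$ to every entry of $\operatorname{diag}(p_1,p_2)$. Applied at each frequency with $W_i=a_i/2$, they give a fused bound of at most $\frac12+U_\infty$.

### E. Order of the Models

The construction above does not control the order of the models. The next result shows how much order a large gain requires.

**Theorem 3.** *Let $n=1$ and let the errors be autoregressive of order at most $m\ge1$. For all $N$ and $d$,*

$$\frac{U_d}{C_d}\le\min\Big\{N,\ \big[13\,m(m+1)\,4^m\big]^2\Big\}. \tag{17}$$

*For $d=0$ and $k=\min\{m,\lfloor\log_2N\rfloor\}$, the supremum over such errors satisfies*

$$\sup\frac{U_0}{C_0}\ge\Big(\frac1N+\frac{2^{-k}}{k\ln2}\Big)^{-1}. \tag{18}$$

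Thus the order $m=\lfloor\log_2N\rfloor$ gives a supremum of at least $N/(1+3/m)$. A gain proportional to $N$ requires $m\ge(\frac14-o(1))\log_2N$.

To prove (18), let $0<\rho<1$. For $2^k$ of the estimates, take the polynomials $\prod_{l=1}^k(1\pm\rho z)$ with all choices of signs. For the remaining estimates, take $a_i=1$. The average of all $a_i$ is one, so Lemma 1 gives $U_0=1$ and $C_0\le1/N+\langle p_{\min}\rangle$.

The two choices with equal signs show that $p_{\min}\le(1+\rho^2+2\rho|\cos\theta|)^{-k}$. As $\rho\to1$, the mean of the right-hand side tends to

$$2^{-k}\int_0^1\big(1+\sin\tfrac{\pi s}2\big)^{-k}\mathrm ds\le2^{-k}\int_0^12^{-ks}\,\mathrm ds\le\frac{2^{-k}}{k\ln2}.$$

Here, $1+\sin\frac{\pi s}2\ge1+s\ge2^s$ on $[0,1]$ has been used.

The proof of (17) uses the quantitative corona theorem of Treil and Wick [14, Theorem 0.1], in the case of one row and the supremum norm. It states the following. If holomorphic functions $f_l$ satisfy $\delta^2\le\sum_l|f_l|^2\le1$ in the unit disc, where $0<\delta^2\le1/\mathrm e$, then there are holomorphic $g_l$ with

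$$\sum_lf_lg_l=1,\qquad\Big(\sum_l|g_l|^2\Big)^{1/2}\le8.39\,\delta^{-2}\ln\delta^{-2}+\delta^{-1}. \tag{19}$$

First, the number of estimates is reduced by the standard choice of an Auerbach basis. The $a_i$ span a space of dimension $r\le m+1$. Number them so that $a_1,\dots,a_r$ maximise the modulus of the determinant in a fixed basis of this space. By Cramer's rule, every $a_i$ is a combination of these $r$ polynomials with coefficients in $[-1,1]$. For $T=\sum_{l\le r}|a_l|^2$ on the circle, it follows that $|a_i|^2\le rT$, that is,

$$1/T\le r\,p_{\min}. \tag{20}$$

The Fejér–Riesz factorisation gives $T=|\phi|^2$, where $\phi$ is a real polynomial of degree at most $m$ with no zero in the closed disc. Put $f_l=a_l/\phi$ for $l\le r$. The maximum principle gives $\sum_l|f_l|^2\le1$ in the disc.

For a lower estimate, fix $|\zeta|<1$. For any polynomial $a$ of degree at most $m$, put

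$$\tilde a(y)=(1+\bar\zeta y)^m\,a\Big(\frac{y+\zeta}{1+\bar\zeta y}\Big).$$

Each $\tilde a_l$ is a polynomial of degree at most $m$ with no zero in the closed disc, and $\tilde a_l(0)=a_l(\zeta)$. Splitting it into linear factors gives $|\tilde a_l|\le2^m|a_l(\zeta)|$ on the circle. Since $|\tilde\phi|^2=\sum_l|\tilde a_l|^2$ there, the maximum principle yields

$$|\phi(\zeta)|^2=|\tilde\phi(0)|^2\le4^m\sum_l|a_l(\zeta)|^2 .$$

So (19) applies with $\delta=2^{-m}$, and its right-hand side is at most $L=13\,m\,4^m$. Averaging $g_l(z)$ with $\overline{g_l(\bar z)}$ makes the coefficients real.

Take $W_l=f_lg_l$ for $l\le r$ and zero weights otherwise. Then $|W_l|\sqrt{p_l}=|g_l|/\sqrt T$, and (6), (20) and (9) give

$$U_d\le U_0\le rL^2\langle1/T\rangle\le r^2L^2\,U_\infty .$$

Together with (8), this proves (17), q.e.d.

## IV. Illustration

Section IV-A shows the mechanism on ellipses. Section IV-B shows that a textbook filter approaches the largest gain for two estimates.

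### A. Ellipses

Let each of two estimates consist of a present sample and a future sample. For $0<\rho<1$, let the error covariance matrices be

$$\mathbf P_1=\begin{bmatrix}1&\rho\\\rho&1\end{bmatrix},\qquad\mathbf P_2=\begin{bmatrix}1&-\rho\\-\rho&1\end{bmatrix}.$$

Only the present samples may be fused. Both ellipses project onto $[-1,1]$ on the first axis. With no knowledge, the two present errors can coincide, and the best bound is one.

A common noise must lie in both ellipses before the projection. This implies

$$\mathbf X\le\big(\tfrac12\mathbf P_1^{-1}+\tfrac12\mathbf P_2^{-1}\big)^{-1}=(1-\rho^2)\mathbf I .$$

The average of the present samples therefore has a variance of at most $1-\rho^2/2$. The future samples are never used, but their known covariances limit the present correlation.

### B. Complementary Filter

Let both scalar errors have unit variance. The first is white, $a_1=1$. The second is a Gauss–Markov process with the correlation coefficient $\rho\in(0,1)$, so that $a_2=(1-\rho z)/\sqrt{1-\rho^2}$. Fusion of the present samples alone has the bound one under both assumptions.

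Define $\zeta\in(0,1)$ by $\rho=2\zeta/(1+\zeta^2)$. Then

$$a_2=\frac{1+\zeta^2-2\zeta z}{1-\zeta^2},\qquad a_1(\zeta)=a_2(\zeta)=1 .$$

Consider the first-order complementary filter [15]

$$W_i=\frac{1-\zeta^2}{2(1-\zeta z)}\,a_i,\qquad W_1+W_2=1 .$$

Substitution into (6) gives $U_0\le1-\zeta^2$. This weight is optimal for unknown correlation. Indeed, drive both errors by one white noise of unit variance. For any causal weight, the transfer function $S=W_1/a_1+W_2/a_2$ from that noise to the fused error satisfies $S(\zeta)=1$. The Cauchy–Schwarz inequality for its coefficients gives $\langle|S|^2\rangle\ge1-\zeta^2$.

For the displayed filter, $W_2-W_1=\zeta(\zeta-z)/(1-\zeta z)$ has the constant modulus $\zeta$. Hence $|W_1|^2+|W_2|^2=(1+\zeta^2)/2$, and (7) can be evaluated. Also, $p_2\ge1$ holds exactly for $\cos\theta\ge\rho$, which makes (9) elementary. The results are

$$U_\infty=\frac2\pi\arccos\rho,\qquad U_0=1-\zeta^2,\qquad C_0\le\frac{U_0}2\,(1+U_\infty).$$

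| $\rho$ | $U_\infty$ | $C_0$ at most | $U_0$ | gain at least |
|---|---|---|---|---|
| 0.5 | 0.667 | 0.774 | 0.928 | 1.20 |
| 0.9 | 0.287 | 0.391 | 0.607 | 1.55 |
| 0.99 | 0.090 | 0.135 | 0.247 | 1.83 |
| 0.999 | 0.028 | 0.045 | 0.086 | 1.94 |

The gain tends to two as $\rho\to1$. The filter is the one that is already optimal without the assumption, and its guaranteed mean square error is nearly halved.

## V. Summary

The assumption of an unknown common noise has been examined for linear fusion of estimates with stationary errors, under the worst-case mean square error. It does not improve the off-line bound. With a finite delay, it improves the bound exactly when the delay constraint is costly under unknown correlation. The supremum of the gain is $N$, and the inequalities (8) describe all attainable bounds up to closure. For scalar autoregressive errors and zero delay, a logarithmic order is necessary and sufficient for the largest gain to be proportional to $N$.

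Two questions are not settled here. For order $m$, zero delay and unrestricted $N$, the largest gain lies between $2^m$ and $16^m$ up to polynomial factors, and the exact rate is unknown. For vector states, Theorem 1 concerns the worst-case trace, and no counterpart for criteria of a single matrix bound has been proved.
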